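# Unlabeled Domains Make Transfer Possible: The Sharp Many-Task Threshold of a Mixture Latent Probit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent probit model of Han, Liao and Carin, every task sees a common latent domain through its own unknown linear transform, and no examples are paired. We ask whether many tasks together can transfer labels when no two of them can. We study a noise-free version whose latent law is a mixture of $K\ge3$ normals in dimension $k\to\infty$. The component indices are recorded, and the covariances are random, at distance of order $\varepsilon\to0$ from the identity. Each task has about $\gamma k/\varepsilon^2$ unlabeled examples per component, and transfer means beating chance with $o(k)$ target labels. With one source, transfer is impossible for $\gamma\le1/(\sqrt{K-1}-1)$. We prove that with many sources the threshold is exactly $\gamma=1/(K-2)$. Above it, a number of domains independent of $k$ suffices, and all but one source may be unlabeled. At or below it, no number of domains suffices. For large $K$ and any fixed number $M$ of sources, the threshold has order $1/K+1/\sqrt{KM}$. The results are information-theoretic, and the estimators use exhaustive search.

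## 1. Introduction

Multitask learning lets the number of tasks make up for a shortage of data in each one (Baxter, 2000). This benefit is in doubt when the tasks have different feature spaces. Every new task then brings a new unknown transform, and its data cannot be pooled until that transform has been learned.

The latent probit model (LPM) of (Han et al., 2012) describes this situation. Features are linear images of latent vectors with a common law, and labels come from one probit classifier in the latent space. The error bound in that paper improves with the total number of labels over all tasks, but the estimator it analyzes is given the true transforms. The bound therefore does not say whether more tasks help to find the relation between the domains.

Several lines of work bear on this question. The method in (Harel & Mannor, 2011) matches class-conditional moments, and handles many domains by mapping each one to a chosen reference. Population-level identifiability from unpaired domains is studied in (Sturma et al., 2023; Timilsina et al., 2024). Recovering a signal from randomly transformed copies is studied for rotated point clouds in (Pumir et al., 2021) and for high-dimensional cyclic shifts in (Romanov et al., 2021). Additional views are known to help in recovering a hidden permutation (Vassaux & Massoulié, 2025; Even & Ganassali, 2025; Wee et al., 2026), including when the views are also rotated (arXiv:2612.35029). In those matching problems all views contain the same individuals. In the LPM the domains share only a distribution, and we know of no published sharp threshold for that case.

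In this paper we find the threshold for the mixture extension of the LPM suggested in (Han et al., 2012), under the assumptions of Section 2. There are three results. First, a bounded number of domains lowers the sample requirement to the threshold of a learner who is told the latent law. This is smaller than the two-domain requirement by a factor of at least $1+\sqrt{K-1}$. Second, no number of domains lowers it further. Third, for large $K$ we determine the threshold for every number of tasks up to an absolute constant. No sparsity is assumed.

The main difficulty is that in the range of interest no pair of domains can be aligned, so there are no pairwise estimates to combine. We instead search for latent covariances that fit every domain. A bounded number of domains can eliminate the $e^{O(k^2)}$ wrong candidates only if each one fits a fresh domain with probability $e^{-\Omega(k^2)}$. We prove this down to the threshold, using an operator inequality that removes the sampling noise exactly.

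## 2. The Mixture Latent Probit Model

A GOE matrix is a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent centered normals of variance $(1+\delta_{ij})/k$. Fix $K\ge3$, $\gamma>0$ and $\beta>0$. Domain $0$ is the target and domains $1,\dots,M$ are the sources. Domain $m$ has an unknown deterministic transform $F_m\in\mathbb R^{D_m\times k}$ of rank $k$. The data are generated as follows.

1. Draw independent GOE matrices $G_1,\dots,G_K$ and set $\Sigma_c=\exp(\varepsilon G_c)$. Independently draw $w$ uniformly from the unit sphere.
2. For each domain $m$ and component $c$, draw $n$ unlabeled examples $x=F_ms$ with $s\sim\mathcal N(0,\Sigma_c)$. The index $c$ is recorded.
3. For each domain $m$, draw $L_m$ further examples from the equal-weight mixture. Label them by $y=\operatorname{sign}(\beta w^Ts+e)$ with $e\sim\mathcal N(0,1)$.

All examples are independent given $(G,w)$, and test examples are drawn as in step 3. The components can be thought of as known subpopulations. They are independent of $w$.

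As in the analysis of (Han et al., 2012), all offsets are zero. We also take the feature noise to be zero, and we treat $\varepsilon$ and $\gamma$ as known. The limit is
$$k\to\infty,\qquad \varepsilon\to0,\qquad n\varepsilon^2/k\to\gamma,\qquad L_m/k\to\alpha_m\in[0,\infty)\quad(m\ge1).$$
The rate at which $\varepsilon$ tends to zero is arbitrary.

For a target classifier $\operatorname{sign}(\hat v^Tx)$, let $\cos(\hat v)$ be the cosine between $F_0^T\hat v$ and $w$. Its test error is $\pi^{-1}\arccos\big(\beta\cos(\hat v)/\sqrt{1+\beta^2}\big)+o_P(1)$.

## 3. Theoretical Analysis of the Model

Define
$$q=K-1,\qquad \rho=\frac{\gamma}{1+\gamma},\qquad \Lambda=q\rho,\qquad \Lambda_M=\Lambda\,\frac{M\gamma}{1+M\gamma},\qquad \kappa^2=\frac{2\beta^2}{\pi(1+\beta^2)}.$$
Then $\Lambda>1$ exactly when $\gamma>1/(K-2)$. The main result is Theorem 1. All proofs are in the Appendix.

**Theorem 1.** *Let $\gamma>1/(K-2)$. There is a constant $C=C(K,\gamma,\beta)$ with the following property. Fix $M\ge2$, suppose that $\Gamma=\sum_{m=1}^M\min(\alpha_m,1)$ is positive, and let $L_0\to\infty$ at any rate. For all transforms, with probability tending to one, Algorithm 1 returns $\hat v$ with*
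$$\cos(\hat v)\ \ge\ \Big(\frac{\Lambda}{\Lambda-1}+\frac C\Gamma\Big)^{-1/2}-C\Big(\frac{\log M}{M}\Big)^{1/4}.\tag{1}$$

**Theorem 2.** *Suppose that $M$ is fixed and $\Lambda_M\le1$, or that $\gamma\le1/(K-2)$ and $M$ depends arbitrarily on $k$. There is a distribution of square transforms under which every classifier that uses $L_0=o(k)$ target labels has expected target error tending to $1/2$. This holds even if $w$ and all source transforms are disclosed.*

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. If $M\ge1$ is fixed, $\Lambda_M\ge1$, $\alpha_1>0$ and $L_0\to\infty$, then there is an estimator that satisfies, for all transforms,*
$$\liminf_k\ \mathbb E\cos(\hat v)\ \ge\ \big(1-C_0\Lambda_M^{-1/2}\big)\big(1+\kappa^{-2}\alpha_1^{-1}\big)^{-1/2}.$$

The two terms of (1) separate two roles of the tasks. The first term reflects the pooling of labels. If every source has $\alpha k$ labels, for any fixed $\alpha>0$, it tends to $\sqrt{1-1/\Lambda}$ as $M$ grows. The second term is the price of learning the latent domain, and it does not involve labels. Thus (1) is positive for a large fixed $M$ even when only one source is labeled. With Theorem 2, this shows that $1/(K-2)$ is the exact many-task threshold.

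The effect of the other tasks is clearest when
$$\frac1{K-2}<\gamma\le\frac1{\sqrt{K-1}-1}.\tag{2}$$
Here $\Lambda_1\le1$, so a labeled source alone cannot bring the target below chance error with $o(k)$ target labels. It can do so once finitely many unlabeled domains are added, although each of them would be equally useless as the only source. For $K=10$, the range (2) is $1/8<\gamma\le1/2$.

Finally, Theorems 2 and 3 place the threshold for $M$ sources between $\Lambda_M=1$ and $\Lambda_M=C_0^2$. Once $K$ exceeds an absolute constant, the critical $\gamma$ therefore has order $1/K+1/\sqrt{KM}$. It falls like $M^{-1/2}$ until $M$ is of order $K$, and then levels off.

## 4. Parameter Estimation

Write $\operatorname{tr}=k^{-1}\operatorname{Tr}$ and $\|X\|_2^2=\operatorname{tr}X^TX$, and let $\|X\|$ be the operator norm. For $q$-tuples of symmetric matrices put $\|A\|_2^2=\sum_j\|A_j\|_2^2$, $\|A\|=\max_j\|A_j\|$, and
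$$\operatorname{dist}(A,A')=\min_{U\in O(k)}\|A-UA'U^T\|_2 .$$

**Summaries of the domains.** Let $S_{mc}$ be the second-moment matrix of the unlabeled examples of domain $m$ and component $c$. Choose $T_m\in\mathbb R^{k\times D_m}$ with $T_m(K^{-1}\sum_cS_{mc})T_m^T=I$. Let $h_1,\dots,h_q\in\mathbb R^K$ be orthonormal and orthogonal to the constant vector. The observed and latent contrasts are
$$B^m_j=\frac{\sqrt\rho}{\varepsilon}\sum_ch_{jc}T_mS_{mc}T_m^T,\qquad A_j=\sum_ch_{jc}G_c .$$

**Test of fit.** Suppose that every member of a tuple of operators $b$ commutes with every member of a tuple $a$. Define
$$\mathcal H_t(b,a)=1-qt^2+\frac1{1-t^2}\sum_{j=1}^q\big[t^2(b_j^2+a_j^2)-t(1+t^2)b_ja_j\big].\tag{3}$$
This is an analogue of the Bethe Hessian of a graph (Saade et al., 2014). Set
$$\lambda=\sqrt\rho,\qquad\sigma=\sqrt{1-\rho},\qquad t=1/(q\lambda),\qquad\text{so that }\ qt^2=1/\Lambda<1.$$
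For matrix tuples, $\mathcal H(B,A)$ denotes (3) acting on $k\times k$ matrices, where $B_j$ multiplies on the left and $A_j$ on the right.

The constants $R,r,\theta$ are fixed in Lemmas 2 and 3. Given $\delta>0$, we say that $A'$ *fits* $B$ if all of the following hold:

- $\|B\|\le3$;
- $\mathcal H(B,A')$ has at most $r$ eigenvalues below $\theta$;
- some $X$ with $\|X\|_2=1$ and $\|X\|\le R$ satisfies $\|\mathcal H(B,A')X\|_2\le\delta$.

This property is unchanged when either tuple is conjugated by an orthogonal matrix.

Candidates are taken from a set $\mathcal R_k$ of tuples that resemble independent GOE matrices. This set, the polynomial $p_\eta$ and the constants $c_i,C_i$ are specified in the Appendix.

**Algorithm 1** Joint estimation of the latent domain and the target classifier

1. Compute $B^0,\dots,B^M$. Set $\eta=C_1(\log M/M)^{1/4}$ and $\delta=c_1\eta^2$.
2. Take a maximal subset of $\mathcal R_k$ that is $c_2\delta$-separated in operator norm. Find in it a tuple $\hat A$ that fits all of $B^1,\dots,B^M$.
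3. For $m=0,\dots,M$, let $\mathcal X_m$ be a maximal subset of $\{X:\|X\|\le R,\ \|\mathcal H(B^m,\hat A)X\|_2\le C_2\eta\}$ that is $C_3\eta$-separated in $\|\cdot\|_2$.
4. For each domain with labels, compute $g_m=L_m^{-1}\sum_iy_iT_mx_i$. Let $\mathcal U$ be the span of the vectors $X_0\,p_\eta(\hat A)X_m^Tg_m$, where $m\ge1$, $X_0\in\mathcal X_0$ and $X_m\in\mathcal X_m$.
5. Return $\hat v=T_0^T\Pi_{\mathcal U}g_0$, where $\Pi_{\mathcal U}$ is the orthogonal projection onto $\mathcal U$.

If a step fails, the output is arbitrary. The core of the analysis is that step 2 recovers the latent contrasts.

**Proposition 1.** *If $\Lambda>1$ and $M$ is fixed and sufficiently large, then $\operatorname{dist}(\hat A,A)\le\eta$ with probability tending to one.*

## 5. Conclusions

In the model of Section 2, a bounded number of unpaired domains can make transfer possible where it is impossible for every pair. The limit of this benefit is exactly $\gamma=1/(K-2)$. We have not shown that the range (2) can be reached in polynomial time, nor found the exact threshold for each finite $M$. Fixed $\varepsilon$, noisy features and unrecorded components are also left open.

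## Appendix

Constants $c,C$ depend only on $K,\gamma,\beta$ unless stated otherwise, and "whp" means with probability tending to one. Hilbert spaces are real and are complexified for spectral arguments. Until the proof of Theorem 2 we assume $\Lambda>1$.

### Preliminaries

Let $\mathsf s=(\mathsf s_1,\dots,\mathsf s_q)$ be a free semicircular family with trace $\tau$. We use four known facts.

**(F1)** Normalized traces and operator norms of polynomials in independent GOE matrices converge in probability to those of free semicirculars (Voiculescu, 1991; Schultz, 2005).

**(F2)** Let $P$ be a polynomial of fixed degree with matrix coefficients of size at most $k$, and fix $e\in(0,1]$. For independent GOE matrices, $\|P(G)\|\le(1+e)\|P(\mathsf s)\|$ except with probability exponentially small in $k$, uniformly in the coefficients (Chen, Garza-Vargas & van Handel, 2024, Theorem 1.1).

**(F3)** Semicircular polynomials are identified with tensors in the full Fock space, with $1$ corresponding to the vacuum $\Omega$. Left multiplication by a semicircular is left creation plus left annihilation, and similarly on the right. Conditional expectation onto a subfamily projects each tensor factor. A tensor of order $d$ has operator norm at most $d+1$ times its Hilbert norm (Bożejko, 1991). The basis tensors, indexed by words $u$, give orthonormal polynomials $W_u$ with
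$$\mathsf s_jW_u=W_{ju}+1_{\{u=ju'\}}W_{u'},\qquad W_u\mathsf s_j=W_{uj}+1_{\{u=u'j\}}W_{u'}.$$

**(F4)** For $q\ge2$, the unital $C^*$-algebra generated by $\mathsf s$ is simple (Avitzour, 1982).

By (F1) and a diagonal argument, there are conjugation-invariant sets $\mathcal R_k$ of tuples of norm at most $3$ with two properties. They contain $A$ whp, and for every polynomial $p$,
$$\limsup_k\sup_{A'\in\mathcal R_k}\|p(A')\|\le\|p(\mathsf s)\|,\qquad \sup_{A'\in\mathcal R_k}|\operatorname{tr}p(A')-\tau(p(\mathsf s))|\to0 .$$

We next reduce the data to Gaussian matrices. Let $Y$ be the second-moment matrix of $n$ standard normal vectors. Since $k/n\to0$, the spectrum of $\sqrt{n/k}(Y-I)$ tends to the semicircle law (Bai & Yin, 1988), and its edges tend to $\pm2$ (Davidson & Szarek, 2001). Using the same Haar eigenvectors therefore couples it to a GOE matrix within $o_P(1)$ in operator norm.

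The latent second-moment matrices are thus $I+\varepsilon(G_c+\gamma^{-1/2}Z_{mc})+o_P(\varepsilon)$, with independent GOE matrices $Z_{mc}$. If $\bar Y_m$ is their average over $c$, then $T_mF_m=U_m\bar Y_m^{-1/2}$ with $U_m$ orthogonal. We express domain $m$ in the coordinates in which $U_m=I$. Then
$$\|B^m-(\lambda A+\sigma Z^m)\|=o_P(1),\tag{4}$$
where $A,Z^0,\dots,Z^M$ are independent tuples of independent GOE matrices.

For tuples of bounded operator norm, (3) also gives
$$\|(\mathcal H(B,A)-\mathcal H(B',A'))X\|_2\le C\|X\|\,(\|B-B'\|_2+\|A-A'\|_2).\tag{5}$$

### The true contrasts fit every domain

**Lemma 1.** *Let $\ell_1,\dots,\ell_q$ be isometries with orthogonal ranges. Let $a'_1,\dots,a'_q$ be self-adjoint and commute with them. Writing $|Y|^2=Y^*Y$,*
$$\mathcal H_t(\ell+\ell^*,a')=1-\sum_j\ell_j\ell_j^*+\frac1{1-t^2}\sum_j|\ell_j^*+t^2\ell_j-ta'_j|^2.\tag{6}$$
*There are constants $d_0$ and $\theta_0>0$ such that this operator is at least $\theta_0$ whenever $\|W_u(a')\|\le|u|+2$ for all $|u|\le d_0$.*

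*Proof.* With $b_j=\ell_j+\ell_j^*$, the $j$-th square equals
$$(1-t^2)(\ell_j\ell_j^*-t^2)+t^2(b_j^2+a_j'^2)-t(1+t^2)b_ja'_j .$$
This proves (6).

Let $D=1-D_1+D_2$, where $D_1=t\sum_ja'_j\ell_j$ and $D_2=t^2\sum_j\ell_j^2$. We have $\ell_j^*D=\ell_j^*+t^2\ell_j-ta_j'$ and $(1-\sum\ell_j\ell_j^*)D=1-\sum\ell_j\ell_j^*$. Hence (6) is at least $D^*D$.

Put $N_d=t^d\sum_{|u|=d}W_u(a')\ell_{u_1}\cdots\ell_{u_d}$. By (F3), $N_{d+1}=N_dD_1-N_{d-1}D_2$, so
$$(N_0+\dots+N_d)D=1-N_{d+1}+N_dD_2 .$$
Orthogonality of the ranges gives $\|N_d\|\le(d+2)\Lambda^{-d/2}$ for $d\le d_0$, and $\|D_2\|\le1$. For a large constant $d=d_0-1$, the right side is within $1/2$ of the identity. Thus $D$ is bounded below by a constant. ∎

Let $(b,a)$ be the semicircular limit of $(\lambda A+\sigma Z,A)$. As Fock vectors, each family is orthonormal and $\langle b_i,a_j\rangle=\lambda\delta_{ij}$. Define
$$\xi=\sum_{d\ge0}t^d\sum_{|u|=d}b_{u_1}\otimes\dots\otimes b_{u_d}\otimes a_{u_d}\otimes\dots\otimes a_{u_1}.$$
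The $d$-th term has Hilbert norm $\Lambda^{-d/2}$, so by (F3) the series converges in operator norm. Let $\zeta$ be the same series with $b=a$ and with $t_0=t\lambda=1/q$ in place of $t$. By (F3), $\zeta$ is the conditional expectation of $\xi$ given $a$.

**Lemma 2.** *We have $\mathcal H_t(b,a)\xi=0$ and $\mathcal H_{t_0}(a,a)\zeta=0$, where the first tuple acts on the left and the second on the right. Moreover $\tau(\xi)=1$, $\|\xi\|_2^2=\Lambda/(\Lambda-1)$, and $\zeta$ is positive and invertible. We set $R=\|\xi\|+2$.*

*Proof.* The trace and the norm are read from the series. Let $\mathsf L_j$ be left multiplication by $b_j$ and $\mathsf R_j$ right multiplication by $a_j$. Then
$$\mathcal H_t=1-qt^2-\frac t{1-t^2}\sum_j(\mathsf R_j-t\mathsf L_j)(\mathsf L_j-t\mathsf R_j).$$
From $\xi=\Omega+t\sum_jb_j\otimes\xi\otimes a_j$ we obtain
$$(\mathsf L_j-t\mathsf R_j)\xi=(1-t^2)\,b_j\otimes\xi,\qquad(\mathsf R_j-t\mathsf L_j)(b_j\otimes\xi)=b_j\otimes\xi\otimes a_j+\lambda\Omega-t\xi .$$
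Hence $\mathcal H_t\xi=(1-qt\lambda)\Omega=0$. The same computation with $\lambda=1$ applies to $\zeta$.

Write $\mathcal H_{t_0}(a,a')=V(a)+V(a')-\chi\sum_ja_ja_j'$, where $V$ is a self-adjoint polynomial and $\chi>0$. The equation for $\zeta$ becomes
$$V(a)\zeta+\zeta V(a)=\chi\sum_ja_j\zeta a_j.\tag{7}$$
By the recurrences in (F3), the $d$-th partial sum of $\zeta$ is $q^{-d}\sum_{|u|=d}W_uW_u^*$. Therefore $\zeta\ge0$.

If $\zeta$ were not invertible, it would have a nonzero kernel in some representation. For $x$ in that kernel, (7) gives $\sum_j\langle a_jx,\zeta a_jx\rangle=0$, so the kernel is invariant under every $a_j$. Thus $\zeta$ vanishes in a unital representation. By (F4) it is zero, which contradicts $\tau(\zeta)=1$. ∎

**Lemma 3.** *There are constants $r$ and $\theta>0$ such that whp $\mathcal H=\mathcal H(\lambda A+\sigma Z,A)$ has at most $r$ eigenvalues below $2\theta$.*

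*Proof.* Let $\mathcal H^0=\mathcal H(Z,A)$. By (F2) and (F3), $A$ satisfies the hypothesis of Lemma 1 outside an event of exponentially small probability. Condition on such an $A$ and apply (F2) to $C-\mathcal H^0$, with $C$ large. This gives $\mathcal H^0\ge\theta_0/2$ outside another such event. Choose a smooth function $0\le h\le1$ that equals one below $\theta_0/4$ and zero above $\theta_0/2$. Then $\mathbb E\operatorname{Tr}h(\mathcal H^0)\to0$.

We compare the two operators by the polynomial method of (Chen, Garza-Vargas, Tropp & van Handel, 2024). Put $\Delta(f)=\mathbb E\operatorname{Tr}f(\mathcal H)-\mathbb E\operatorname{Tr}f(\mathcal H^0)$. If $f$ is a polynomial of degree $d$, then $k^{-2}\Delta(f)$ is a fixed linear combination of covariances of two normalized traces, of total degree at most $2d$. By Wick's formula it is a Laurent polynomial in $k$ with no power below $k^{-d-2}$. By the Gaussian Poincaré inequality it is $O(k^{-2})$. So it equals $\phi(1/k)$ for a polynomial $\phi$ of degree at most $d+2$ with $\phi(0)=\phi'(0)=0$.

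Choose $C_*$ so that both operator norms have $d$-th moment at most $(C_*/4)^d$ for all $d\le k$. Let $\|f\|$ be the supremum of $|f|$ on $[-C_*,C_*]$. Outside this interval $|f(x)|\le(2|x|/C_*)^d\|f\|$. Hence $|\phi(1/k)|\le4\|f\|$ for $k\ge d$.

Let $N=4(d+2)^2$. On $[0,1/N]$, Markov's polynomial inequality gives $\sup|\phi'|\le\frac12N^2\sup|\phi|$, and the points $1/k$ have gaps at most $N^{-2}$. It follows that $\sup|\phi|\le8\|f\|$ and $\sup|\phi''|\le2N^4\|f\|$ there. Taylor's formula for $k\ge N$, and the direct bound for $d\le k<N$, give
$$|\Delta(f)|\le N^4\|f\|\qquad(k\ge d).$$

Apply this to each term of degree at most $k$ in the Chebyshev expansion of $h$, whose coefficients decay faster than any power. The remainder contributes $o(1)$ inside the interval and $O(k^22^{-k})$ outside it. Therefore $\mathbb E\operatorname{Tr}h(\mathcal H)\le C$.

For a large constant $r$, the $(r+1)$-th smallest eigenvalue of $\mathcal H$ is thus at least $\theta_0/4$ with probability at least $1/2$. By Gaussian concentration, whp $(A,Z)$ lies within $k^{-1/4}$ of this event in operator norm. Take $\theta=\theta_0/10$. ∎

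### Wrong contrasts rarely fit

The next lemma is the central step. It shows that the eigenvalue zero forces the candidate to agree with the latent tuple, even after noise is added.

**Lemma 4.** *Let $a,a'$ be tuples of self-adjoint operators with $\|p(a)\|,\|p(a')\|\le\|p(\mathsf s)\|$ for every polynomial $p$. Let $z_1,\dots,z_q$ satisfy*
$$z_i^*p(a)z_j=\delta_{ij}\tau(p(\mathsf s))\quad\text{for every }p.\tag{8}$$
*Suppose that every $a'_i$ commutes with every $a_j$ and $z_j$. If $\sum_j(a_j-a_j')^2\ge\nu$ with $0<\nu\le1$, then $b=\lambda a+\sigma(z+z^*)$ satisfies $\mathcal H_t(b,a')\ge c\nu$.*

*Proof. Step 1: no noise.* Write $\zeta=\zeta(a)$, $\zeta'=\zeta(a')$ and $\mathcal G=\mathcal H_{t_0}(a,a')$. Identity (7) holds for both tuples, and it gives
$$\zeta'\mathcal G\zeta+\zeta\mathcal G\zeta'=\chi\sum_j(a_j-a_j')\,\zeta\zeta'\,(a_j-a_j')\ \ge\ c\nu .$$
This is a ground-state transformation of the kind used for matrix product states (Perez-Garcia et al., 2007). Multiplying on both sides by $\zeta^{-1}$ yields $\Theta\mathcal G+\mathcal G\Theta\ge c\nu$, where $\Theta=\zeta^{-1}\zeta'$ is positive and bounded by a constant. Evaluating on approximate eigenvectors at the bottom of the spectrum gives $\mathcal G\ge c\nu$.

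*Step 2: removing the noise.* By (8), the operators $W_u(a)z_i$ are isometries with mutually orthogonal ranges. Let $P_+$ project onto the sum of these ranges, and let $P_0=1-P_+$. Both projections commute with $a$ and $a'$. We claim that
$$\mathcal H_t(b,a')\ \ge\ P_0\,\mathcal H_{t_0}(a,a')\,P_0.\tag{9}$$

On the range of $P_+$, define $\ell^0_j$ by $W_u(a)z_i\psi\mapsto W_{ju}(a)z_i\psi$. There $a_j=\ell_j^0+\ell_j^{0*}$. Set
$$\ell_j=(\lambda\ell^0_j+\sigma z_j)P_++z_jP_0 .$$
These are isometries with orthogonal ranges. They commute with $a'$, they satisfy $P_0\ell_j=0$, and
$$b_j=\ell_j+\ell_j^*+\lambda a_jP_0-(1-\sigma)(\ell_jP_0+P_0\ell_j^*).$$

Fix $\psi$ and $j$, and drop the index $j$. Put $x_0=P_0\psi$, $x_1=P_0\ell^*\psi$ and $x_2=P_0\ell^{*2}\psi$. The vectors $b\psi$ and $(\ell+\ell^*)\psi$ differ only in the two orthogonal components read by $P_0$ and $P_0\ell^*$. These components are $(\lambda ax_0+\sigma x_1,\ \sigma x_0+x_2)$ for the first vector and $(x_1,\ x_0+x_2)$ for the second.

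Apply (6), keep only these two components of each square, and use $1-\sum\ell_j\ell_j^*\ge P_0$. We get
$$\langle\psi,\mathcal H_t(b,a')\psi\rangle\ge\|x_0\|^2+(1-t^2)^{-1}\sum_jQ_j,$$
where
$$\begin{aligned}Q_j={}&\|x_1-ta'x_0\|^2+\|x_2+t^2x_0-ta'x_1\|^2\\&+t^2\big(\|\lambda ax_0+\sigma x_1\|^2-\|x_1\|^2+\|\sigma x_0+x_2\|^2-\|x_0+x_2\|^2\big)\\&-t(1+t^2)\big(\lambda\langle ax_0,a'x_0\rangle-2(1-\sigma)\langle a'x_0,x_1\rangle\big).\end{aligned}$$
Complete the square in $x_2$ and then in $x_1$, using $t^2\sigma^2=t^2-t_0^2$:
$$\begin{aligned}Q_j={}&\|x_2+t^2\sigma x_0-ta'x_1\|^2+(1-t_0^2)\Big\|x_1-\frac{t\sigma(a'-t_0a)x_0}{1-t_0^2}\Big\|^2\\&+(1-t^2)\Big[\frac{t_0^2(\|ax_0\|^2+\|a'x_0\|^2)-t_0(1+t_0^2)\langle ax_0,a'x_0\rangle}{1-t_0^2}-t_0^2\|x_0\|^2\Big].\end{aligned}$$
Discarding the first line and summing over $j$ proves (9).

*Step 3: conclusion.* Write $\mathcal H=\mathcal H_t(b,a')$. Steps 1 and 2 give $\mathcal H\ge c\nu P_0\ge0$. On the range of $P_+$, the compression of $b_j$ is the restriction of $\ell_j$ plus its adjoint, and $P_+b_j^2P_+\ge(P_+b_jP_+)^2$. Lemma 1 therefore gives $P_+\mathcal HP_+\ge\theta_0P_+$. Since $\mathcal H\ge0$,
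$$\theta_0\|P_+\psi\|^2\le2\langle\psi,\mathcal H\psi\rangle+2\|\mathcal H\|\,\|P_0\psi\|^2\le C\nu^{-1}\langle\psi,\mathcal H\psi\rangle .$$
Together with the bound on $\|P_0\psi\|^2$, this proves the lemma. ∎

**Lemma 5.** *Whp, for every matrix $Y$ and every tuple with $\|A'\|\le3$,*
$$\sum_j\|A_jY-YA'_j\|_2^2\ge c\operatorname{dist}(A,A')^2\|Y\|_2^2.\tag{10}$$

*Proof.* Let $Q$ be a projection of rank $i\le k/2$, and set $E(Q)=\sum_j\|(1-Q)A_jQ\|_F^2$. Then $kE(Q)$ is chi-squared with $qi(k-i)$ degrees of freedom. Hence $E(Q)\le Ce^2i$ has probability at most $(C'e)^{qi(k-i)}$ for $e>0$.

These projections have an operator-norm $e$-net of size $(C/e)^{i(k-i)}$ (Szarek, 1982). When $\|A\|\le3$, passing to the net changes $\sqrt{E(Q)}$ by at most $Ce\sqrt i$. Since $q\ge2$, a union bound with a small constant $e$ shows that whp $E(Q)\ge e^2\operatorname{rank}Q$ for all such $Q$.

For symmetric $P$, work in its eigenbasis and apply Cheeger's inequality to the graph with weights $\sum_j(A_j)_{il}^2$, as in (Hastings, 2007). Its degrees are at most $9q$. We obtain
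$$\sum_j\|A_jP-PA_j\|_2^2\ge c\|P-(\operatorname{tr}P)I\|_2^2 .$$

Now take $\|Y\|_2=1$, write $Y=PU$ in polar form, and let $\omega^2$ be the left side of (10). In the singular bases of $Y$, the entries of $A_jY-YA_j'$ are $(A_j)_{il}y_l-y_i(A'_j)_{il}$. Adding and subtracting the transpose gives $(y_i+y_l)(A_j-A'_j)_{il}$ and $(y_l-y_i)(A_j+A'_j)_{il}$. Since $|y_l-y_i|\le y_l+y_i$, we get $\sum_j\|A_jP-PA_j\|_2^2\le4\omega^2$. Thus $\|P-I\|_2\le C\omega$, and so $\|AU-UA'\|_2\le C\omega$. ∎

**Lemma 6.** *There is $c_1>0$ such that the following holds for each fixed $\eta\in(0,1)$, for $\delta=c_1\eta^2$, and for all large $k$. Let $A,A'\in\mathcal R_k$ satisfy (10) and $\operatorname{dist}(A,A')\ge\eta$. Then*
$$\mathbb P_Z\big(\lambda A+\sigma Z\text{ is within }\delta\text{ in }\|\cdot\|_2\text{ of a tuple that }A'\text{ fits}\big)\le e^{-\delta^2k^2/32}.$$

*Proof.* Suppose that this fails along a sequence of values of $k$. We build an approximate null vector of bounded degree in $Z$, and then contradict Lemma 4. Playing concentration against a small solution set is inspired by (Hayes, 2022).

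*Step 1: a null vector of bounded degree.* Write $B(Z)=\lambda A+\sigma Z$ and
$$Z_j=\sum_{i,l}g_{jil}E_{il},\qquad E_{il}=(e_ie_l^T+e_le_i^T)/\sqrt{2k},$$
with $g$ standard normal. Then $\|Z\|_2\le\sqrt2\|g\|/k$. By Gaussian isoperimetry, whp $B(Z)$ is within $2\delta$ of a tuple $B^\circ(Z)$ that $A'$ fits.

Select such a tuple measurably, together with its witness $X(Z)$. Let $\Pi(Z)$ be the spectral projection of $\mathcal H(B^\circ(Z),A')$ below $\theta$, which has rank at most $r$. Set $X=0$ and $\Pi=0$ on the exceptional event. With $Z''$ an independent copy of $Z$, define
$$Z'=\sqrt{1-\delta^2}\,Z+\delta Z'',\qquad\Psi(Z)=\mathbb E\big[X(Z')\otimes X(Z')\mid Z\big].$$
We regard $\Psi$ as an $L^2$ function with values in the Hilbert tensor square of the space of matrices. All operators act on the first factor.

Whp $\|Z-Z'\|_2\le C\delta$. By (5), whp both $\mathcal H=\mathcal H(B(Z),A')$ and $\mathcal H(B^\circ(Z),A')$ map $X(Z')$ to a matrix of norm at most $C\delta$. The first statement gives $\|\mathcal H\Psi\|\le C\delta+o(1)$. For small $c_1$, the second gives $\|\Pi(Z)X(Z')\|_2^2\ge1/2$ whp. Hence $\mathbb E\langle\Pi,\Psi\rangle\ge\frac12-o(1)$, and $\|\Psi\|\ge\frac1{2\sqrt r}-o(1)$.

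Choose $d$ with $(1-\delta^2)^{d/2}\le\delta$, and let $\Psi_d$ be the Hermite expansion of $\Psi$ up to degree $d$. Mehler's formula gives $\|\Psi-\Psi_d\|\le\delta$. By hypercontractivity, the $L^4$ norm of $\Psi_d$ is bounded independently of $k$, so the event $\|Z\|>3$ contributes $o(1)$. Therefore
$$\|\mathcal H\Psi_d\|\le C\delta+o(1),\qquad\|\Psi_d\|\ge\tfrac1{2\sqrt r}-\delta-o(1).\tag{11}$$

*Step 2: relation (8) in bounded degree.* Let $\partial$ denote differentiation in $g$, and let $\partial^*$ be its adjoint under the Gaussian measure. Put $z_j=\sum_{i,l}E_{il}\partial^*_{jil}$, so that multiplication by $Z_j$ is $z_j+z_j^*$. For a deterministic matrix $Y$, the commutation relations give
$$z_j^*Yz_{j'}=\delta_{jj'}\big((\operatorname{tr}Y)I+Y^T/k\big)+\sum_{i,l,i',l'}E_{il}YE_{i'l'}\,\partial^*_{j'i'l'}\partial_{jil}.$$
Identify Hermite polynomials of degree $d'$ with symmetric tensors. The last term is then a sum of $d'$ operators, one for each tensor slot. Each is $1/(2k)$ times a sum of four maps. Up to interchanging tensor factors, each of these maps is
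$$e_{l'}\otimes e_i\otimes e_l\mapsto e_i\otimes Y^Te_l\otimes e_{l'},$$
which has norm $\|Y\|$. So on polynomials of degree at most $d'$,
$$\|z_j^*Yz_{j'}-\delta_{jj'}\operatorname{tr}Y\|\le(2d'+1)\|Y\|/k.\tag{12}$$

*Step 3: the limit.* Consider norm-bounded sequences, indexed by $k$, of polynomials of uniformly bounded degree. Take limits of inner products along a free ultrafilter, divide out the null sequences, and complete. On this Hilbert space, let $a$ be left multiplication by $A$ and let $a'$ be right multiplication by $A'$.

By (12), the operators $z_j$ extend to isometries satisfying (8). The norm conditions of Lemma 4 follow from the definition of $\mathcal R_k$, and (10) gives $\sum_j(a_j-a_j')^2\ge c\eta^2$. Lemma 4 and (11) now yield
$$c\eta^2\big(\tfrac1{2\sqrt r}-\delta\big)\le C\delta .$$
The constants do not depend on $\delta$, so this is false when $c_1$ is small. ∎

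### Proof of Proposition 1

Whp $A$ belongs to $\mathcal R_k$ and satisfies (10). Evaluate a long truncation of $\xi$ at $(\lambda A+\sigma Z^m,A)$ and normalize it. By (F1) and Lemma 2, whp this is a witness with residual at most $\delta/4$. For small $c_2$, Lemma 3 and (4) then show that a candidate within $c_2\delta$ of $A$ fits every $B^m$. So $\hat A$ exists whp.

There are at most $(C/\delta)^{qk^2}$ candidates, and the tuples $Z^m$ are independent given $A$. By (4) and Lemma 6, the probability that some candidate at distance at least $\eta$ fits all sources is at most
$$(C/\delta)^{qk^2}e^{-M\delta^2k^2/32}+o(1).$$
Since $M\delta^2=c_1^2C_1^4\log M$, this tends to zero when $C_1$ is large. ∎

### Proof of Theorem 1

We may assume that $M$ is large, since otherwise (1) holds by enlarging $C$. Changing the coordinates of $\hat A$ does not change $\mathcal U$. By Proposition 1 we may therefore assume $\|\hat A-A\|_2\le\eta$.

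*Alignment.* Let $\xi_m$ be the copy of $\xi$ built from the $m$-th noise tuple. Take a truncation within $\eta$ of it in operator norm, and let $\Xi_m$ be its value at $(\lambda A+\sigma Z^m,A)$. By (4), (5) and Lemma 2, whp $\Xi_m$ lies in the set of step 3 when $C_2$ is large.

By (5) and Lemma 3, that whole set lies within $C\eta$ of a subspace of dimension at most $r$. For large $C_3$, the size of $\mathcal X_m$ is therefore bounded independently of $k$, and so is $\dim\mathcal U$. By maximality, some $X_m\in\mathcal X_m$ satisfies $\|X_m-\Xi_m\|_2\le C_3\eta$.

*Labels.* Condition on $G$, $w$ and the unlabeled data. The vectors $g_m$ are then independent. By Gaussian integration by parts, they have means $\kappa w+o_P(1)$ and covariances $(I-\kappa^2ww^T+o_P(1))/L_m$.

Let $Y_m$ be matrices of bounded norm that do not depend on $w$ or on the labeled examples. With sums over the sources having $\alpha_m>0$,
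$$\Big\langle w,\sum Y_mg_m\Big\rangle=\kappa\sum\operatorname{tr}Y_m+o_P(1),\qquad\Big\|\sum Y_mg_m\Big\|^2=\kappa^2\Big\|\sum Y_m\Big\|_2^2+\sum\frac{\|Y_m\|_2^2}{\alpha_m}+o_P(1).\tag{13}$$
Indeed, the quadratic forms in $w$ and the cross terms have variance $O(1/k)$. The quadratic forms in the centered $g_m$ have variance $O(k^2/L_m^3+k/L_m^2)$.

Since $\dim\mathcal U$ is bounded and $L_0\to\infty$, we also have $\Pi_{\mathcal U}g_0=\kappa\Pi_{\mathcal U}w+o_P(1)$. Hence
$$\cos(\hat v)=\|\Pi_{\mathcal U}w\|+o_P(1).\tag{14}$$

*A good vector in $\mathcal U$.* Let $p_\eta$ be a polynomial with $\|p_\eta(a)-\zeta^{-1}\|\le\eta$. Put
$$\omega_m=\min(\alpha_m,1)/\Gamma,\qquad Y_m=\omega_mX_0\,p_\eta(\hat A)X_m^T .$$
Then $\sum\omega_m=1$ and $\sum\omega_m^2(1+1/\alpha_m)\le2/\Gamma$.

First replace $Y_m$ in (13) by its ideal limit
$$\omega_m\xi_0\zeta^{-1}\xi_m^*=\omega_m(\xi_0+\Delta_m),\qquad\Delta_m=\xi_0\zeta^{-1}(\xi_m-\zeta)^*.$$
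The conditional expectation that removes the $m$-th noise sends $\xi_m$ to $\zeta$, and hence sends $\Delta_m$ to zero. So $\Delta_m$ is orthogonal to $1$, to $\xi_0$ and to every other $\Delta_{m'}$. The first expression in (13) is then $\kappa$, and the second is at most $\kappa^2\big(\Lambda/(\Lambda-1)+C/\Gamma\big)$.

By (F1) and the approximations above, restoring the actual $Y_m$ amounts to changing each by at most $C\eta\omega_m$ in $\|\cdot\|_2$. In the norm defined by the second expression of (13), this change is at most $C\eta(\kappa^2+\sum\omega_m^2/\alpha_m)^{1/2}$. That is at most $C\eta$ times the norm of the ideal choice, so the cosine changes by at most $C\eta$. Since $\sum Y_mg_m\in\mathcal U$, (14) gives (1). ∎

### Proof of Theorem 2

Take $F_m=I$ for the sources. Take $F_0=O\exp(\varepsilon^{3/4}H/2)$, where $O$ is Haar orthogonal and $H$ is an independent GOE matrix.

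Let $\mathcal D$ contain all feature vectors, including $k$ target test points. Add examples so that each component has a common deterministic count, which is $(1+o(1))n$ in the target and $(1+o(1))Mn$ in the pooled sources. The second-moment matrices are sufficient for $\mathcal D$. In the case of arbitrary $M$, replace the source features by $G$ itself, and read $M=\infty$ and $\Lambda_M=\Lambda$ below. We first show that the mutual information satisfies
$$I(Oe_1;\mathcal D)=o(k).\tag{15}$$

*Gaussian approximation.* Let $S$ be the second-moment matrix of $n$ draws from $\mathcal N(0,\Sigma)$. Changing variables by $\Sigma^{1/2}$ shows that its Kullback–Leibler divergence from $\tilde\Sigma+\sqrt{k/n}\,Z$ is
$$D_0+\tfrac n4\|\Sigma-\tilde\Sigma\|_F^2+\tfrac14\big[(\operatorname{Tr}\Sigma)^2+\operatorname{Tr}\Sigma^2-k^2-k\big]-\tfrac{k+1}2\log\det\Sigma,$$
where $D_0$ is its value for $\Sigma=\tilde\Sigma=I$. In that case, given the leading block $S^{(i)}$, the next off-diagonal column is $\mathcal N(0,S^{(i)}/n)$. Given that column too, the next diagonal entry is a translate of $\chi^2_{n-i}/n$. The chain rule gives
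$$D_0=-\tfrac12\sum_{i<k}\mathbb E\log\det S^{(i)}+O(k)=O(k^3/n+k).$$

Let $\tilde\Sigma$ be the first-order expansion of the true covariance, so that $\mathbb E\|\Sigma-\tilde\Sigma\|^2=O(\varepsilon^3)$. Every term above then has expectation $o(k^2)$. The joint law $P$ of $O$ and the statistics $(S-I)/\varepsilon$ thus satisfies $\mathrm{KL}(P\|\tilde P)=o(k^2)$. Here $\tilde P$ is the law under which the target and source statistics are
$$O(G_c+\varepsilon^{-1/4}H+\gamma^{-1/2}Z_c)O^T\qquad\text{and}\qquad G_c+(M\gamma)^{-1/2}Z'_c .$$

Pass to contrasts and averages over $c$, and normalize. Apart from the conjugation by $O$, this gives $K$ independent pairs of correlated GOE matrices. Of these, $q$ have squared correlation $\Lambda_M/q\le1/2$, and the last has correlation $o(1)$.

For a small $e>0$, let $P'$ multiply the first $q$ correlations by $1-e$ and set the last to zero. Write $D_2(\mu\|\mu')=\log\int(d\mu/d\mu')^2d\mu'$. Comparing bivariate normals gives $D_2(\tilde P\|P')\le Ce^2k^2+o(k^2)$.

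*Counting invariants.* Let $O_J$ be the first $J<k$ columns of $O$. Let $Q$ be the law under which $O_J$ and all the matrices are independent. Put $x=(1-e)^2\Lambda_M/q$. By Mehler's formula, the density of the $q$ pairs given $O_J$ is, up to a rotation, the kernel of the Ornstein–Uhlenbeck operator composed with the projection onto $O(k-J)$-invariant functions. Taking its squared Hilbert–Schmidt norm gives, for the marginal of $O_J$ and the matrices,
$$\exp D_2(P'\|Q)=\sum_dx^d\dim\mathcal I_d .$$
Here $\mathcal I_d$ is the space of invariant homogeneous polynomials of degree $d$ in $q$ symmetric matrices.

By Weyl's first fundamental theorem, the invariants are spanned by complete contractions. They are therefore generated by traces of words in the lower blocks, by such words placed between two border columns, and by entries of the upper blocks. There are at most $(1+J^2)q^d$ generators of degree $d$. Hence
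$$D_2(P'\|Q)\le-(1+J^2)\sum_{d\ge1}q^d\log(1-x^d)\le2(1+J^2)/e .$$
This count underlies the Hagedorn transition in matrix models (Sundborg, 2000). Invariants are used to bound likelihood ratios in (Kunisky et al., 2024; Wang & Hu, 2026).

The variational formula for entropy gives $\mathrm{KL}(\mu\|\mu'')\le2\mathrm{KL}(\mu\|\mu')+D_2(\mu'\|\mu'')$. Applying it twice,
$$I(O_J;\mathcal D)\le Ce^2k^2+2(1+J^2)/e+o(k^2).$$
For probability densities $f_i$ on the sphere, $\int\prod_{i\le J}f_i(Oe_i)^{1/2}dO\le1$ (Barthe et al., 2011, Proposition 9). The same variational formula and rotational symmetry then give $J\,I(Oe_1;\mathcal D)\le2I(O_J;\mathcal D)$. With $J=\lceil e^{3/2}k\rceil$ we obtain $I(Oe_1;\mathcal D)\le C\sqrt e\,k+o(k)$. Letting $e\to0$ proves (15).

*Prediction.* The vector $u=Ow$ is uniform on the sphere and independent of $w$. All source data can be simulated from $(\mathcal D,w)$, and the target labels carry at most $L_0\log2$ nats. By (15), everything available to the learner, together with the test points, has mutual information $o(k)$ with $u$.

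Let $\hat y_i$ be the prediction at the $i$-th test point, and let $\varphi(x)=2\Phi(\beta x)-1$, with $\Phi$ the normal distribution function. Since $F_0^{-T}w=u+o_P(1)$,
$$1-2\,\mathbb P(\text{error})=\mathbb E\Big[\frac1k\sum_{i\le k}\hat y_i\varphi(u^Tx_i)\Big]+o(1).$$
Whp the matrix of test points has norm at most $3\sqrt k$. The average is then an odd, $3\beta$-Lipschitz function of $u$. For an independent uniform $u$, it is centered and subgaussian with variance proxy $C/k$. By the variational formula, its actual expectation is at most $C\sqrt{o(k)/k}+o(1)$ in absolute value, which tends to zero. ∎

### Proof of Theorem 3

Constants in this proof are absolute. Use $N=1+\min(M,\lceil1/\rho\rceil)$ domains, including domains $0$ and $1$. Then $N\rho\le3$, $q\rho\ge\Lambda_M$ and $q\rho^2N\ge\Lambda_M$. Rotate each whitened domain at random and order the domains at random, so that they are exchangeable. Let $\hat O$ maximize
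$$f(O)=\Big\|\sum_mO_m^TB^mO_m\Big\|_2^2\qquad\text{over }O(k)^N .$$
By (4), we may replace $B^m$ by $\lambda A+\sigma Z^m$ at a uniform cost $o_P(1)$. Then
$$\mathbb Ef(O)=q(1-\rho)N+q\rho\sum_{m,m'}(\operatorname{tr}O_mO_{m'}^T)^2+o(1).$$

Write $f(O)=\|\mathcal A_Og\|^2$ with $g$ standard normal. We have $\|\mathcal A_O\|_F^2\le5qN$, $\|\mathcal A_O\|\le3\sqrt N/k$, and
$$\|\mathcal A_O-\mathcal A_{O'}\|\le6\sqrt N\,k^{-1}\max_m\|O_m-O'_m\| .$$
The set $O(k)^N$ has an $e$-net of size $(C/e)^{Nk^2}$. Dudley's integral therefore bounds Talagrand's functional $\gamma_2$ of this family, in operator norm, by $CN$.

When the operator norms tend to zero, Theorem 3.1 of (Krahmer et al., 2014) bounds $\sup|f-\mathbb Ef|$ by $C\gamma_2(\gamma_2+\sup\|\mathcal A_O\|_F)+o_P(1)$. Here this is at most $C(N^2+N\sqrt{qN})$ whp. Comparing $f(\hat O)$ with $f(I,\dots,I)$ gives, whp,
$$\frac1{N(N-1)}\sum_{m\ne m'}\big(1-(\operatorname{tr}\hat O_m\hat O_{m'}^T)^2\big)\le\frac C{q\rho}+\frac C{\sqrt{q\rho^2N}}\le\frac{C_0}{\sqrt{\Lambda_M}}.$$
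By exchangeability, $\mathbb E|\operatorname{tr}\hat O_0\hat O_1^T|\ge1-C_0\Lambda_M^{-1/2}-o(1)$. Run step 5 of Algorithm 1 with $\mathcal U$ spanned by $\hat O_0\hat O_1^Tg_1$. The claim follows from (13) and (14). ∎
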